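# Universal Semi-Inner-Product Kernels with Prescribed Hermitian Part

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Banach spaces have a semi-inner-product (s.i.p.) reproducing kernel that is universal, or whose quadratic form is nonnegative. Let $K$ be any continuous positive definite kernel of infinite rank on a separable metric space. We show that every separable, infinite dimensional, uniformly convex and uniformly Fréchet differentiable Banach space has an s.i.p. reproducing kernel whose hermitian part is exactly $K$. In particular, all these spaces carry universal kernels. By contrast, weak universality implies universality only in Hilbert spaces. As an application, we prove that a snowflake of Hilbert space has a bi-Lipschitz embedding into every infinite dimensional superreflexive Banach space.

**Keywords:** reproducing kernel Banach spaces, semi-inner-products, universal kernels, monotone operators, coarse embeddings

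## 1. Introduction

A kernel method approximates an unknown function on an input space $X$ by combining sections of a kernel. Write $\mathbb{F}$ for $\mathbb{R}$ or $\mathbb{C}$. A function $K:X\times X\to\mathbb{F}$ is *positive definite* if the matrix $K[\mathbf{x}]:=[K(x,y):x,y\in\mathbf{x}]$ is hermitian and positive semi-definite for each finite $\mathbf{x}\subseteq X$. On a separable metric space, the continuous positive definite kernels are the functions

$$K(x,y)=\langle\varphi(x),\varphi(y)\rangle,\quad x,y\in X,\tag{1}$$

where $\varphi:X\to\ell^2$ is continuous (Aronszajn, 1950). The *rank* of $K$ is the dimension of $\operatorname{span}\varphi(X)$. Of special importance are the *universal* kernels, whose sections centered in any compact set approximate all continuous functions on that set (Steinwart, 2001; Micchelli et al., 2006).

Zhang, Xu and Zhang (2009) replaced $\ell^2$ by a uniformly convex and uniformly Fréchet differentiable Banach space $\mathcal{W}$, and the inner product by the semi-inner-product of $\mathcal{W}$. This produces reproducing kernel Banach spaces (RKBS) with kernels

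$$G(x,y)=[\Phi(x),\Phi(y)],\quad x,y\in X,\tag{2}$$

where $\Phi$ maps $X$ to $\mathcal{W}$. They showed by an example that $G[\mathbf{x}]$ need not be positive semi-definite. They also characterized a weak form of universality, and observed that the Hilbert space argument for full universality rests on an orthogonal decomposition that $\mathcal{W}$ lacks.

This leads to the question of the present paper. *Which Banach spaces admit a kernel (2) that is positive, or universal?* There are reasons to expect a restrictive answer. Firstly, positivity consists of infinitely many exact inequalities, and a semi-inner-product is nonlinear in its second variable. Secondly, $\mathcal{W}$ may contain no infinite dimensional Hilbertian subspace, while Dvoretzky's theorem handles only finitely many points, and only approximately. Thirdly, the features must span the whole of $\mathcal{W}$, so one cannot retreat to a convenient subspace.

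We shall prove that the geometry of $\mathcal{W}$ imposes no restriction. If $\mathcal{W}$ is separable and infinite dimensional, then for every kernel (1) of infinite rank there is a feature map $\Phi$ such that

$$\frac{[\Phi(x),\Phi(y)]+\overline{[\Phi(y),\Phi(x)]}}{2}=K(x,y),\quad x,y\in X.\tag{3}$$

Positive definite kernels have been realized as kernels of Banach spaces before. Sriperumbudur et al. (2011) and Fasshauer et al. (2015) used Fourier features in $L^p$ spaces, and Xu and Ye (2019) used Mercer expansions with $\ell^p$ norms. A general framework was given by Lin et al. (2022), and Bessel potential spaces were treated by Heeringa (2026). In the constructions known to us, either the space is of $L^p$ type, or the kernel comes from two feature maps that need not be related by the duality mapping. For real scalars, the left side of (3) is the expression behind the $g$-angle of Miličić (1993). We borrow two classical ideas. One is to extend a mapping one point at a time, as in Kirszbraun (1934). The other is to solve the resulting equations by monotonicity, as in Minty (1962).

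Section 2 collects the definitions, and Section 3 solves (3). In Section 4 we determine the spaces that carry universal kernels and those for which the two notions of universality agree. Section 5 applies (3) to nonlinear embeddings of Hilbert space. We conclude in Section 6 and prove two technical results in the appendix.

## 2. S.i.p. Reproducing Kernels

Throughout, $\mathcal{W}$ is a uniformly convex and uniformly Fréchet differentiable Banach space over $\mathbb{F}$. We write $(u,\xi):=\xi(u)$ for $u\in\mathcal{W}$ and $\xi\in\mathcal{W}^*$. Inner products are linear in the first variable.

We recall some facts from Giles (1967) and Zhang et al. (2009, Section 4.1). The space $\mathcal{W}$ is reflexive, and $\mathcal{W}^*$ is again uniformly convex and uniformly Fréchet differentiable. Each $u\in\mathcal{W}$ has a unique **dual element** $u^*\in\mathcal{W}^*$ with $\|u^*\|=\|u\|$ and $(u,u^*)=\|u\|^2$. The **duality mapping** $u\mapsto u^*$ satisfies $(\lambda u)^*=\bar\lambda u^*$, and its inverse is the duality mapping of $\mathcal{W}^*$. The semi-inner-product is $[u,v]:=(u,v^*)$. For a mapping $\Phi:X\to\mathcal{W}$ we set $\Phi^*(x):=(\Phi(x))^*$.

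**Definition 1** *A mapping $\Phi:X\to\mathcal{W}$ is a **feature map** if*

$$\overline{\operatorname{span}}\,\Phi(X)=\mathcal{W},\qquad\overline{\operatorname{span}}\,\Phi^*(X)=\mathcal{W}^*.\tag{4}$$

*The function $G$ in (2) is then an **s.i.p. reproducing kernel** with **feature space** $\mathcal{W}$. Its **hermitian part** is the left side of (3).*

By Theorem 10 of Zhang et al. (2009), under (4) the functions $[u,\Phi(\cdot)]$, $u\in\mathcal{W}$, form an RKBS isometric to $\mathcal{W}$, and $G$ is both its reproducing kernel and its s.i.p. kernel.

A continuous kernel $G$ on a metric space $X$ is **universal** if $\operatorname{span}\{G(x,\cdot)|_Z:x\in Z\}$ is dense in $C(Z)$ for every compact $Z\subseteq X$. Taking $Z$ finite shows that all the matrices $G[\mathbf{x}]$ are then nonsingular. When $X$ is compact, $G$ is **weakly universal** if the condition holds for $Z=X$.

We shall need a quantitative form of the well-known monotonicity of the duality mapping. Set

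$$\Delta(u,v):=\operatorname{Re}(u-v,u^*-v^*),\quad u,v\in\mathcal{W},$$

and denote the modulus of convexity by

$$\delta_{\mathcal{W}}(\varepsilon):=\inf\{1-\tfrac12\|a+b\|:\|a\|=\|b\|=1,\ \|a-b\|\ge\varepsilon\}.$$

**Lemma 2** *For unit vectors $a,b\in\mathcal{W}$ and $r,s\ge0$,*

$$\Delta(ra,sb)\ge(r-s)^2+4rs\,\delta_{\mathcal{W}}(\|a-b\|).\tag{5}$$

*Consequently, the following statements hold.*

(a) *If $u\ne v$ then $\Delta(u,v)>0$.*

(b) *For all $R,\varepsilon>0$ there is $\eta>0$ such that $\|u\|,\|v\|\le R$ and $\Delta(u,v)<\eta$ imply $\|u-v\|+\|u^*-v^*\|<\varepsilon$.*

(c) *The duality mapping is uniformly continuous on bounded sets. On a metric space, the kernel (2) is continuous if and only if $\Phi$ is.*

**Proof** We have $\Delta(ra,sb)=r^2+s^2-rs\operatorname{Re}((a,b^*)+(b,a^*))$ and

$$\operatorname{Re}((a,b^*)+(b,a^*))=\operatorname{Re}(a+b,a^*+b^*)-2\le2\|a+b\|-2\le2-4\delta_{\mathcal{W}}(\|a-b\|).$$

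This proves (5) and (a). If $r,s$ stay bounded and $\Delta(ra,sb)\to0$, then by (5) both $r-s$ and $\min\{r,s\}\|a-b\|$ tend to zero. Hence $ra-sb\to0$. Since $\Delta(u^*,v^*)=\Delta(u,v)$, the same argument in $\mathcal{W}^*$ completes (b).

Statement (c) follows from (b), the bound $\Delta(u,v)\le(\|u\|+\|v\|)\|u-v\|$, and the identities $\|\Phi(x)\|^2=G(x,x)$ and

$$\Delta(\Phi(x),\Phi(y))=G(x,x)+G(y,y)-\operatorname{Re}(G(x,y)+G(y,x)).\qquad\blacksquare$$

## 3. Construction of Kernels with Prescribed Hermitian Part

In this section we solve (3) by adding one input at a time. A new feature must have the right symmetrized products with the earlier features, and it must have the right norm. The first requirement is a monotone system of equations. The second will be met by the intermediate value theorem.

### 3.1 Adding One Point

The following object records a finite stage of the construction.

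**Definition 3** *A **positive triple** $(F,T,L)$ in $\mathcal{W}$ consists of a finite dimensional subspace $F\subseteq\mathcal{W}$, an injective conjugate linear map $T:F\to\mathcal{W}^*$, and a linear map $L:F\to\ell^2$ such that*

$$\operatorname{Re}(v,Tv)=\|Lv\|^2,\quad v\in F.\tag{6}$$

*A vector $u\in F$ **represents** $h\in\ell^2$ if $Tu=u^*$ and $Lu=h$.*

Polarizing (6) gives $(v,Tw)+\overline{(w,Tv)}=2\langle Lv,Lw\rangle$. Therefore, if $u_1,u_2$ represent $h_1,h_2$, then

$$[u_1,u_2]+\overline{[u_2,u_1]}=2\langle h_1,h_2\rangle,\qquad\Delta(u_1,u_2)=\|h_1-h_2\|^2.\tag{7}$$

In particular, representing vectors are unique.

Fix a positive triple and a vector $h\in\ell^2$. Let $M$ be the set of all $u\in\mathcal{W}$ satisfying

$$(u,Tw)+\overline{(w,u^*)}=2\langle h,Lw\rangle,\quad w\in F.\tag{8}$$

**Lemma 4** *For each $z\in\mathcal{W}$ there is exactly one $v_z\in F$ such that $u_z:=z+v_z$ belongs to $M$. The mapping $z\mapsto v_z$ is continuous, and $\rho(z):=\|u_z\|^2-\|h\|^2$ satisfies*

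$$\rho(z)=\operatorname{Re}(z,u_z^*-Tv_z)-\|h-Lv_z\|^2.\tag{9}$$

**Proof** Both sides of (8) are conjugate linear in $w$, so it suffices to match their real parts. For $v\in F$, put $u:=z+v$ and define a real linear functional on $F$ by

$$\Lambda_z(v)(w):=\operatorname{Re}\big((u,Tw)+(w,u^*)-2\langle h,Lw\rangle\big).$$

We must solve $\Lambda_z(v)=0$. By Lemma 2(c), $\Lambda_z(v)$ is jointly continuous in $z$ and $v$. For $v\ne v'$, Equation (6) and Lemma 2(a) give

$$(\Lambda_z(v)-\Lambda_z(v'))(v-v')=\|L(v-v')\|^2+\Delta(z+v,z+v')>0.$$

Thus there is at most one solution.

Using (6) and $(v,u^*)=\|u\|^2-(z,u^*)$, we compute that

$$\Lambda_z(v)(v)=\|u\|^2-\|h\|^2+\|h-Lv\|^2-\operatorname{Re}(z,u^*-Tv).\tag{10}$$

The right side is at least

$$\|z+v\|^2-\|h\|^2-\|z\|\big(\|z+v\|+\|T\|\|v\|\big).$$

This is positive for large $\|v\|$, uniformly for $z$ in a bounded set. By Brouwer's theorem, a continuous vector field on a Euclidean ball that points outward on the boundary has a zero. Hence $v_z$ exists and is locally bounded in $z$.

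If $z_n\to z$, every cluster point of $v_{z_n}$ in the finite dimensional space $F$ is a zero of $\Lambda_z$, and so equals $v_z$. This proves continuity. Finally, (9) is (10) at $v=v_z$. ■

Identity (9) shows that $\rho(0)\le0$. Whatever the norm of $\mathcal{W}$, the solution of (8) inside $F$ is never too long, and we can lengthen it by moving out of $F$.

**Lemma 5** *Let $\mathcal{W}$ be infinite dimensional, and suppose that $h\in\ell^2$ is not represented in the positive triple $(F,T,L)$. Then there exists $u\notin F$ such that*

$$F':=F+\mathbb{F}u,\qquad T'(v+\lambda u):=Tv+\bar\lambda u^*,\qquad L'(v+\lambda u):=Lv+\lambda h\tag{11}$$

*define a positive triple, in which $u$ represents $h$. If $h\notin LF$, we may in addition impose either one of the following requirements:*

(a) *$F'$ contains a prescribed $e\in\mathcal{W}$;*

(b) *$T'F'$ contains a prescribed $\xi\in\mathcal{W}^*$.*

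**Proof** Suppose that $u\in M\setminus F$ and $\|u\|=\|h\|$. By (6) and (8),

$$\operatorname{Re}(v+\lambda u,Tv+\bar\lambda u^*)=\|Lv\|^2+2\operatorname{Re}(\lambda\langle h,Lv\rangle)+|\lambda|^2\|h\|^2=\|Lv+\lambda h\|^2.$$

Thus the maps (11) satisfy (6). They form a positive triple provided that $u^*\notin TF$, which is the condition for $T'$ to be injective.

To find such a vector, note that $\rho$ is continuous and that $\rho(z)\ge\operatorname{dist}(z,F)^2-\|h\|^2$. Therefore,

$$\text{if }\rho(z)<0\text{ and }e\notin F,\text{ then }\rho(z+te)=0\text{ for some }t>0.\tag{12}$$

Assume first that $h\notin LF$. To prove (a), we may suppose that $e\notin F$. By (9), $\rho(0)<0$, so (12) provides $t>0$ with $\rho(te)=0$. Take $u:=u_{te}$. Then $u\in M\setminus F$, $\|u\|=\|h\|$ and $e\in F'$. If $u^*=Tv$ for some $v\in F$, then $T'(u-v)=0$. By (6) for the extended maps, $L'(u-v)=0$, that is, $h=Lv$. This is impossible, and (a) follows.

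For (b), consider the *dual triple*

$$\big(TF,\ T^{-1},\ \zeta\mapsto\overline{LT^{-1}\zeta}\big),$$

where the bar is coordinatewise conjugation in $\ell^2$. It is a positive triple in $\mathcal{W}^*$, and $\bar h$ is not in the range of its third map. Apply (a) to this triple with $\bar h$ and $\xi$. The dual of the resulting triple has the form (11) and satisfies (b).

Assume now that $h\in LF$. We claim that $\rho$ still takes a negative value. Since $u_0=v_0\in F$ does not represent $h$, either $Lu_0\ne h$ or $Tu_0\ne u_0^*$. In the first case $\rho(0)<0$. In the second, choose $e$ with $\operatorname{Re}(e,u_0^*-Tv_0)<0$. By (9) and continuity,

$$\rho(te)\le t\operatorname{Re}(e,u_{te}^*-Tv_{te})<0$$

for small $t>0$. This proves the claim.

Starting from a point where $\rho<0$, apply (12) in three directions that are linearly independent modulo $F$. We obtain three elements of $M$ of norm $\|h\|$, lying in distinct cosets of $F$. At most one of them lies in $F$.

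Also, at most one of them has its dual element in $TF$. Indeed, suppose that $u,\tilde u\in M$ and $u^*-\tilde u^*=Tw$ with $w\in F$. Subtracting their equations (8) at this $w$ and taking real parts yields

$$\Delta(u,\tilde u)+\|Lw\|^2=0,$$

whence $u=\tilde u$. So one of the three elements satisfies both $u\notin F$ and $u^*\notin TF$. ■

When $\mathcal{W}$ is a Hilbert space, repeating step (a) along an orthonormal basis amounts to the Cholesky factorization of a positive definite matrix.

### 3.2 The Feature Map

We are ready to prove the main result.

**Theorem 6** *Let $K$ be a continuous positive definite kernel on a separable metric space $X$, and let $\mathcal{W}$ be infinite dimensional. Then there is a continuous mapping $\Phi:X\to\mathcal{W}$ satisfying (3). If $\mathcal{W}$ is separable and $K$ has infinite rank, then $\Phi$ can be chosen to be a feature map. In that case $\mathcal{W}$ is isometric to an RKBS on $X$ whose s.i.p. reproducing kernel has hermitian part $K$.*

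**Proof** Write $K$ in the form (1), and let $(x_n)$ be dense in $X$. Under the additional hypotheses, let $(e_n)$ and $(\xi_n)$ be dense in $\mathcal{W}$ and $\mathcal{W}^*$, respectively. The latter space is separable by reflexivity.

Begin with $F=\{0\}$. In the $n$th round, extend the current triple by Lemma 5 as follows.

1. Represent $\varphi(x_n)$, unless it is already represented.
2. Choose $y_n\in X$ with $\varphi(y_n)\notin LF$, and represent $\varphi(y_n)$ so that $e_n\in F'$.
3. For the updated triple, choose $y_n'\in X$ with $\varphi(y_n')\notin LF$, and represent $\varphi(y_n')$ so that $\xi_n\in T'F'$.

Steps 2 and 3 are performed only under the additional hypotheses. They are possible because $K$ has infinite rank.

Let $X_0$ be the dense set of all points treated. For $x\in X_0$, let $\Phi(x)$ be the vector representing $\varphi(x)$. By (7), Equation (3) holds on $X_0\times X_0$, and

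$$\|\Phi(x)\|=\|\varphi(x)\|,\qquad\Delta(\Phi(x),\Phi(y))=\|\varphi(x)-\varphi(y)\|^2.\tag{13}$$

By (13) and Lemma 2(b), $\Phi$ sends every sequence in $X_0$ that converges in $X$ to a Cauchy sequence. Taking limits extends $\Phi$ to $X$. The continuity of the duality mapping carries (3) and (13) to all of $X\times X$. Lemma 2(b) then shows that the extension is continuous.

Each extension (11) adjoins just one vector $\Phi(x)$ to $F$, and its dual element to $TF$. Thus $F\subseteq\operatorname{span}\Phi(X)$ and $TF\subseteq\operatorname{span}\Phi^*(X)$ at every stage. Steps 2 and 3 now give (4). ■

**Corollary 7** *Let $K:X\times X\to\mathbb{F}$ be continuous, where $X$ is a separable metric space. Every separable infinite dimensional $\mathcal{W}$ is the feature space of an s.i.p. reproducing kernel with hermitian part $K$ if and only if $K$ is positive definite and has infinite rank.*

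**Proof** Sufficiency is Theorem 6. For necessity, take $\mathcal{W}=\ell^2$. ■

For real scalars, $G[\mathbf{x}]$ and $K[\mathbf{x}]$ have the same quadratic form. The kernels of Theorem 6 are therefore positive semi-definite in the sense of Zhang et al. (2009, Section 4.3.1).

### 3.3 The Skew-Hermitian Part

The difference $G-K$ is skew-hermitian. We show that it can be made small, but cannot always be removed.

**Proposition 8** *Let $X$ be an infinite compact metric space, and let $K$ be a continuous positive definite kernel on $X$ with every $K[\mathbf{x}]$ nonsingular. For each separable infinite dimensional $\mathcal{W}$, the feature map in Theorem 6 can be chosen so that $\max|G-K|$ is arbitrarily small.*

**Proof** Fix $\varepsilon\in(0,1)$, put $R:=\max\|\varphi\|$, and take $\eta$ from Lemma 2(b). Choose a finite $\mathbf{x}\subseteq X$ such that each $x\in X$ has some $x'\in\mathbf{x}$ with $\|\varphi(x)-\varphi(x')\|^2<\eta$. By (13), every solution of (3) satisfies

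$$|G(x,y)-G(x',y')|\le2R\varepsilon.$$

By Dvoretzky's theorem (Dvoretzky, 1961; Milman, 1971), $\mathcal{W}$ has a subspace $E$ of dimension $\#\mathbf{x}$ with a Hilbert norm $|\cdot|$ such that $\|w\|\le|w|\le(1+\varepsilon)\|w\|$ on $E$. The vectors $\varphi(x)$, $x\in\mathbf{x}$, are linearly independent. We may thus begin the construction by representing them through Lemma 5(a), each time with $e\in E\setminus F$. This ensures that $\Phi(\mathbf{x})\subseteq E$.

For $v\in E$ with $\|v\|=1$, write $v^*|_E=\langle\cdot,\tilde v\rangle_E$. Then $|\tilde v|\le1$ and $\langle v,\tilde v\rangle_E=1$, so $|v-\tilde v|^2\le(1+\varepsilon)^2-1\le3\varepsilon$. It follows that

$$|[u,v]-\langle u,v\rangle_E|\le2\sqrt{3\varepsilon}\,\|u\|\|v\|,\quad u,v\in E.$$

Since $(G-K)(x,y)=\frac12\big(G(x,y)-\overline{G(y,x)}\big)$, we obtain $|G-K|\le2R\varepsilon+2\sqrt{3\varepsilon}R^2$ on $X\times X$. ■

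The following example is proved in the appendix.

**Proposition 9** *Let $\mathcal{W}$ be the real space $\mathbb{R}^2\times\ell^2$ with norm $\|(a,z)\|:=(a_1^4+a_2^4+\|z\|^4)^{1/4}$. No universal s.i.p. reproducing kernel on $[0,1]^2$ with feature space $\mathcal{W}$ is symmetric.*

Thus (3) cannot be strengthened to $G=K$, even when $K$ is the Gaussian kernel and $\mathcal{W}$ is isomorphic to a Hilbert space.

## 4. Universality

We now return to the question in the introduction. Let $G$ be continuous and let $Z\subseteq X$ be compact. By the Hahn-Banach and Riesz theorems, the sections $G(x,\cdot)|_Z$, $x\in Z$, span a dense subspace of $C(Z)$ exactly when no nonzero $\mathbb{F}$-valued Borel measure $\mu$ on $Z$ satisfies

$$\int_ZG(x,y)\,d\mu(y)=0,\quad x\in Z.\tag{14}$$

**Lemma 10** *Suppose that the hermitian part of $G$ is the kernel (1). If $\mu$ satisfies (14), then $\int_Z\varphi\,d\bar\mu=0$, and hence $\int_ZK(x,y)\,d\mu(y)=0$ for every $x\in X$.*

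**Proof** Integrating (14) against $\bar\mu$ and taking real parts gives

$$0=\iint K(x,y)\,d\bar\mu(x)\,d\mu(y)=\Big\|\int\varphi\,d\bar\mu\Big\|^2.$$

It remains to note that $\int K(x,y)\,d\mu(y)=\langle\varphi(x),\int\varphi\,d\bar\mu\rangle$. ■

### 4.1 Existence of Universal Kernels

**Theorem 11** *Let $X$ be an infinite separable metric space. Then $\mathcal{W}$ is the feature space of a universal s.i.p. reproducing kernel on $X$ if and only if it is separable and infinite dimensional. The hermitian part may be any prescribed universal positive definite kernel on $X$.*

**Proof** The feature map of a universal kernel is continuous by Lemma 2(c), so $\mathcal{W}$ is separable. The matrices $G[\mathbf{x}]$ are nonsingular and of arbitrarily large size, so $\mathcal{W}$ is infinite dimensional.

Conversely, let $K$ be a universal positive definite kernel on $X$. It has infinite rank, so Theorem 6 gives a continuous s.i.p. reproducing kernel $G$ with feature space $\mathcal{W}$ and hermitian part $K$. By Lemma 10, a measure satisfying (14) for $G$ also satisfies it for $K$, and is therefore zero. Thus $G$ is universal.

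Such a kernel $K$ always exists. Regard $X$ as a topological subspace of the Hilbert cube $Q$, let $(g_k)$ be dense in the unit ball of $C(Q)$, and set $\varphi(x):=(2^{-k}g_k(x):k\in\mathbb{N})$. Then $\int\varphi\,d\bar\mu=0$ only for $\mu=0$, so (1) is universal by Lemma 10. ■

These kernels also inherit the stability of $K$. Let $\lambda>0$ be the least eigenvalue of $K[\mathbf{x}]$. Then $\operatorname{Re}\langle G[\mathbf{x}]c,c\rangle\ge\lambda\|c\|^2$ for all $c$, so the spectral norm of $G[\mathbf{x}]^{-1}$ is at most that of $K[\mathbf{x}]^{-1}$.

### 4.2 Weak Universality

We next show that the distinction between the two notions of universality is present in every non-Hilbert feature space. The proof uses the following lemma, which is established in the appendix.

**Lemma 12** *Let $X$ be an infinite compact metric space and let $\mathcal{W}$ be separable and infinite dimensional. Suppose that $x_1,\dots,x_n\in X$ are distinct and that $u_1,\dots,u_n\in\mathcal{W}$ have linearly independent dual elements. Then there is a feature map with $\Phi(x_j)=u_j$ for all $j$ whose kernel is weakly universal.*

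**Theorem 13** *Let $X$ and $\mathcal{W}$ be as in Lemma 12. Every weakly universal s.i.p. reproducing kernel on $X$ with feature space $\mathcal{W}$ is universal if and only if $\mathcal{W}$ is a Hilbert space.*

**Proof** If $\mathcal{W}$ is a Hilbert space then $G$ equals its hermitian part. By Lemma 10, a measure satisfying (14) annihilates $G(x,\cdot)$ for all $x\in X$. Weak universality forces it to vanish.

For the converse, we use the theorem of Kakutani (1939), proved for complex scalars by Bohnenblust (1942). It states that a Banach space of dimension at least three is a Hilbert space if each of its two dimensional subspaces is the range of a projection of norm one.

Let $E\subseteq\mathcal{W}$ be two dimensional, and suppose that $\{u^*:u\in E\}$ spans a space of dimension at most two. The common kernel $N$ of these functionals has codimension at most two, and

$$\|u\|^2=(u+w,u^*)\le\|u+w\|\|u\|,\quad u\in E,\ w\in N.$$

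Hence $\mathcal{W}=E\oplus N$, and the projection onto $E$ along $N$ has norm one.

If $\mathcal{W}$ is not a Hilbert space, some two dimensional subspace must therefore contain vectors $u_1,u_2,u_3$ with linearly independent dual elements. Lemma 12 gives a weakly universal kernel with $\Phi(x_j)=u_j$ at three distinct points. The $u_j$ are linearly dependent, and so are the sections $G(x_j,\cdot)$. Universality fails on $Z=\{x_1,x_2,x_3\}$. ■

## 5. Embeddings of Hilbert Space

Theorem 6 allows the input space to be $\ell^2$ itself. The linear kernel gives a norm-preserving mapping $\Phi:\ell^2\to\mathcal{W}$ with

$$\Delta(\Phi(x),\Phi(y))=\|x-y\|^2.$$

By Lemma 2, it maps the unit ball of $\ell^2$ uniformly homeomorphically onto a subset of $\mathcal{W}$. Gaussian kernels yield a stronger, global conclusion.

Recall that a mapping $f$ between metric spaces is a **coarse embedding** if the distance between $f(x)$ and $f(y)$ is bounded above and below by nondecreasing functions of the distance between $x$ and $y$, both tending to infinity. Nowak (2006) embedded $\ell^2$ coarsely into $\ell^p$, $1\le p<\infty$. Using the sphere homeomorphisms of Odell and Schlumprecht (1994), Ostrovskii (2009) extended this to spaces with an unconditional basis and finite cotype. On the other hand, Baudier et al. (2018) proved that $\ell^2$ does not embed coarsely into Tsirelson's original reflexive space. To our knowledge, these works leave the case of general superreflexive spaces open.

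The weighted sum over scales used below goes back to Assouad (1983). Usually the scales are kept apart by placing them in different summands of the target space. Here Equation (3) keeps them apart, and no decomposition of $\mathcal{W}$ is needed.

**Theorem 14** *Let $\mathcal{W}$ be infinite dimensional. Suppose that, for some $c>0$ and $q\ge2$, both $\delta_{\mathcal{W}}(\varepsilon)$ and $\delta_{\mathcal{W}^*}(\varepsilon)$ are at least $c\varepsilon^q$ for $0<\varepsilon\le2$. For every $\alpha\in(0,2/q)$ there exist $f:\ell^2\to\mathcal{W}$ and $C\ge1$ such that*

$$C^{-1}\|x-y\|^\alpha\le\|f(x)-f(y)\|\le C\|x-y\|^\alpha,\quad x,y\in\ell^2.\tag{15}$$

**Proof** Gaussian kernels are positive definite on $\ell^2$ (Schoenberg, 1938). Apply Theorem 6 on $X:=\ell^2\times\mathbb{Z}$ to

$$K((x,j),(y,k)):=\begin{cases}\exp(-4^{-j}\|x-y\|^2),&j=k,\\0,&j\ne k.\end{cases}$$

The resulting $\Phi$ takes its values in the unit sphere. Fix $x\ne y$, let $r:=\|x-y\|$, and set

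$$a_j:=\Phi(x,j)-\Phi(y,j),\qquad b_j:=\Phi^*(x,j)-\Phi^*(y,j),\qquad d_j:=2-2\exp(-4^{-j}r^2).$$

By (3),

$$\operatorname{Re}(a_j,b_j)=d_j,\qquad\operatorname{Re}\big((a_j,b_k)+(a_k,b_j)\big)=0\quad(j\ne k).\tag{16}$$

Inequality (5), applied in $\mathcal{W}$ and in $\mathcal{W}^*$, gives

$$4c\max\{\|a_j\|,\|b_j\|\}^q\le d_j\le2\min\{1,2^{-j}r\}^2.$$

Since $0<\alpha<2/q$, summing two geometric series yields

$$\sum_{j\in\mathbb{Z}}2^{j\alpha}\max\{\|a_j\|,\|b_j\|\}\le C_1r^\alpha,\tag{17}$$

where $C_1$ depends only on $c,q,\alpha$. We may therefore define

$$f(x):=\sum_{j\in\mathbb{Z}}2^{j\alpha}\big(\Phi(x,j)-\Phi(0,j)\big),$$

and (17) is the upper bound in (15).

For the lower bound, put $b:=\sum_j2^{j\alpha}b_j$, so that $\|b\|\le C_1r^\alpha$. The double series for $(f(x)-f(y),b)$ converges absolutely. By (16), the real parts of its off-diagonal terms cancel in pairs. Hence

$$C_1r^\alpha\|f(x)-f(y)\|\ge\operatorname{Re}(f(x)-f(y),b)=\sum_{j\in\mathbb{Z}}4^{j\alpha}d_j.$$

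For the index with $2^j\le r<2^{j+1}$, we have $d_j\ge2-2e^{-1}>1$ and $4^{j\alpha}\ge(r/2)^{2\alpha}$. This completes the proof. ■

For $\mathcal{W}=\ell^q$ with $q\ge2$, no mapping satisfies (15) with $\alpha>2/q$ (Albiac and Baudier, 2015). The threshold in Theorem 14 therefore cannot be raised.

**Corollary 15** *Every infinite dimensional superreflexive Banach space admits a mapping from $\ell^2$ satisfying (15) for some $\alpha>0$. In particular, $\ell^2$ embeds into it by a mapping that is both a coarse embedding and a uniform homeomorphism onto its image.*

**Proof** Regard the space as real. By the renorming theorem of Pisier (1975), combined with an averaging of norms (Deville et al., 1993, Chapter IV), it has an equivalent norm for which the moduli of convexity of the space and of its dual are both bounded below by a multiple of a power. Apply Theorem 14. ■

## 6. Conclusion

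We have shown that every continuous positive definite kernel of infinite rank on a separable metric space is the hermitian part of an s.i.p. reproducing kernel, with any prescribed separable infinite dimensional feature space $\mathcal{W}$. Positivity and universality thus place no restriction on the geometry of such an RKBS. What distinguishes Hilbert spaces is that weak universality suffices for universality.

Two questions remain. Proposition 9 shows that some spaces have no symmetric universal kernel on a square, and we do not know a description of those that do. Also, our feature map is defined recursively, through a finite dimensional monotone system and a scalar equation for each input. Closed forms, or efficient algorithms for particular spaces, would be needed before these kernels could be used in practice.

## Appendix A.

We prove here the two results whose proofs were postponed.

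**Proof of Proposition 9** As a finite $\ell^4$ sum of Hilbert spaces, $\mathcal{W}$ is uniformly convex and uniformly Fréchet differentiable. The dual element of a unit vector $(a,z)$ is $(a_1^3,a_2^3,\|z\|^2z)$.

Suppose that $G$ is symmetric and universal on $X:=[0,1]^2$. Its feature map is continuous and never vanishes. Dividing it by its norm preserves (4), symmetry, and the nonsingularity of the matrices $G[\mathbf{x}]$. We may thus assume that $\Phi(x)=(a(x),z(x))$ has norm one. With $\beta(x):=\|z(x)\|^2$, symmetry reads

$$(\beta(y)-\beta(x))\langle z(x),z(y)\rangle=\sum_{i=1}^2\big(a_i(x)^3a_i(y)-a_i(x)a_i(y)^3\big).\tag{18}$$

Assume that $\beta$ is not constant. Only countably many of its level sets have interior points. Choose a level set $Y$ with empty interior at a value strictly between $\min\beta$ and $\max\beta$. It disconnects the square, so it is infinite. Take distinct $x_1,\dots,x_5\in Y$ and scalars $c_j$, not all zero, such that

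$$\sum_jc_ja_i(x_j)=\sum_jc_ja_i(x_j)^3=0,\quad i=1,2.$$

By (18), the vector $w:=\sum_jc_jz(x_j)$ is orthogonal to $z(y)$ for all $y\notin Y$. By continuity this holds for all $y$, so $w=0$. Thus $\sum_jc_j\Phi(x_j)=0$, contradicting nonsingularity.

Hence $\beta$ is constant, and $a(X)$ is a connected subset of $\{b\in\mathbb{R}^2:b_1^4+b_2^4=1-\beta^2\}$. If $\beta=1$ then $a=0$. Otherwise this is an irreducible quartic curve. For fixed $x$, Equation (18) places $a(X)$ also on a cubic curve, so $a(X)$ is finite by Bézout's theorem. In either case $a$ is constant, and $\Phi(X)$ lies in a proper closed subspace of $\mathcal{W}$. This contradicts (4). ■

**Proof of Lemma 12** Let $\mathcal{C}$ be the set of continuous $\Phi:X\to\mathcal{W}$ with $\Phi(x_j)=u_j$ for all $j$. It is nonempty and complete in the uniform metric. By Lemma 2(c), $\Phi\mapsto\Phi^*$ is a homeomorphism of $\mathcal{C}$ onto the set $\mathcal{C}^*$ of continuous $\Psi:X\to\mathcal{W}^*$ with $\Psi(x_j)=u_j^*$.

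Given $e\in\mathcal{W}$, $\xi\in\mathcal{W}^*$, $g\in C(X)$ and $\varepsilon>0$, each of the conditions

$$\operatorname{dist}(e,\operatorname{span}\Phi(X))<\varepsilon,\qquad\operatorname{dist}(\xi,\operatorname{span}\Phi^*(X))<\varepsilon,\qquad\inf_{v\in\mathcal{W}}\|g-[v,\Phi(\cdot)]\|_\infty<\varepsilon$$

defines an open subset of $\mathcal{C}$. We show that these subsets are dense.

For the first, let $\Phi\in\mathcal{C}$. Since $X$ is infinite and compact, there are distinct points $y,y'$, different from all the $x_j$, with $\|\Phi(y)-\Phi(y')\|$ arbitrarily small. Let $\chi:X\to[0,1]$ be continuous, equal to one at $y'$, and zero at $y$ and at every $x_j$. For small $t>0$, the mapping

$$\Phi_1:=\Phi+\chi\cdot(\Phi(y)-\Phi(y')+te)$$

belongs to $\mathcal{C}$, is close to $\Phi$, and satisfies $\Phi_1(y')-\Phi_1(y)=te$. The same argument in $\mathcal{C}^*$ handles the second condition.

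For the third, a partition of unity shows that the mappings $\Psi\in\mathcal{C}^*$ with finite dimensional span are dense. Fix such a $\Psi$. By the independence of the $u_j^*$, there is $v_0\in\mathcal{W}$ for which $r:=g-(v_0,\Psi(\cdot))$ vanishes at every $x_j$. Choose $v_1\notin\mathbb{F}v_0$ annihilated by $\Psi(X)$, and $\zeta\in\mathcal{W}^*$ with $(v_0,\zeta)=0$ and $(v_1,\zeta)=1$. For small $t>0$, the mapping $\Psi_1:=\Psi+t\,r(\cdot)\zeta$ belongs to $\mathcal{C}^*$, is close to $\Psi$, and satisfies

$$(v_0+t^{-1}v_1,\Psi_1(\cdot))=g.$$

Let $e,\xi,g$ run through countable dense sets and $\varepsilon$ through the numbers $1/k$. By Baire's theorem, some $\Phi\in\mathcal{C}$ satisfies all the resulting conditions. It is a feature map, and the functions $[v,\Phi(\cdot)]$ are dense in $C(X)$. Approximating $v$ from $\operatorname{span}\Phi(X)$ shows that each of these functions is a uniform limit of linear combinations of sections of $G$. Thus $G$ is weakly universal. ■
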